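# Bounding the Subspaces from URV and ULV Decompositions with a Separate Gap for Each Angle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank revealing URV decomposition reduces a matrix to triangular form with diagonal blocks $R_k,G$ and off-diagonal block $F$. Fierro and Bunch bounded the largest angle between the resulting subspaces and the singular subspaces in terms of $\|F\|$ and one gap. Under the gap conditions of their upper bounds, we bound all the canonical angles, in the sense of weak majorization, pairing the $j$th singular value of $F$ with the $j$th gap. When $\|F\|^2+\|G\|^2<\sigma_{\min}^2(R_k)$, we find the exact worst case for the nullspace angles $\Theta$: among all factors whose three blocks have prescribed singular values, a direct sum of blocks of order at most two maximizes every unitarily invariant norm of $\tan2\Theta$. When $8\|F\|^2+\|G\|^2<\sigma_{\min}^2(R_k)$, the same matrix is worst for the range angles $\Phi$, in the Schatten $q$-norms of $\tan 2\Phi$ with $q\ge2$. We also show that if $\rho=\sigma_{k+1}/\sigma_{\min}(R_k)<1$, then every unitarily invariant norm of $\tan\Theta$ lies between $\sqrt{1-\rho^2/4}$ and $1/(1-\rho^2)$ times that of $R_k^{-1}F$. Both constants are best possible, and neither involves the condition number. The subspace bounds carry over to the ULV decomposition.

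## 1. Introduction

Subspace tracking, total least squares and rank-deficient least squares all require the numerical range or nullspace of a matrix. The singular value decomposition (SVD) supplies these subspaces, but it is expensive to update. Stewart's URV and ULV decompositions [16, 17] are cheaper to maintain, at the price of giving only approximate subspaces. One would like to read the error off the triangular factor.

Let $A\in\mathbb R^{m\times n}$, $m\ge n$, have singular values $\sigma_1\ge\dots\ge\sigma_n$, and fix $1\le k<n$. A URV decomposition is

$$A=[U_{Rk}\ U_{R0}]\,R\,[V_{Rk}\ V_{R0}]^T,\qquad R=\begin{bmatrix}R_k&F\\0&G\end{bmatrix},$$

where the outer factors have orthonormal columns, $R$ is $n\times n$ upper triangular, and $R_k$ is $k\times k$. Let $U_k$ hold the first $k$ left singular vectors of $A$, and $V_0$ the last $n-k$ right singular vectors. Put $\ell=n-k$ and $p=\min(k,\ell)$. We write

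- $\theta_1\ge\dots\ge\theta_p$ for the largest canonical angles between the ranges of $V_0$ and $V_{R0}$, and $\phi_1\ge\dots\ge\phi_p$ for those between the ranges of $U_k$ and $U_{Rk}$;
- $a_1\le\dots\le a_k$ and $b_1\le\dots\le b_k$ for the singular values of $R_k$ and $[R_k\ F]$, in **increasing** order;
- $f_1\ge f_2\ge\cdots$ and $g_1\ge g_2\ge\cdots$ for the singular values of $F$ and $G$.

Our hypotheses will always imply $\sigma_k>\sigma_{k+1}$. The subspaces are then well defined, and any further canonical angles are zero.

The main theorem of Fierro and Bunch [7, Theorem 2.2] states that

$$\frac{f_1}{\|A\|+g_1\sigma_{k+1}/\sigma_k}\le\sin\theta_1\le\frac{a_1f_1}{a_1^2-\sigma_{k+1}^2},\qquad \sin\phi_1\le\frac{f_1g_1}{\sigma_k^2-g_1^2},\tag{1}$$

where the upper bounds require positive denominators. Related estimates occur in the analysis of QR refinement [4, 14]. Cai and Zhang [3] proved separate left and right bounds for general block matrices, in the spectral and Frobenius norms, and showed them to be optimal up to constant factors. The tangent theorems of Davis and Kahan [5] hold in every unitarily invariant norm; see [13] for a refinement and [2] for recent work on other spectral configurations. In these norm bounds the whole off-diagonal block is divided by one gap. Estimates that distinguish individual angles or vectors are given in [6, 12, 15]. We know of no earlier result that determines the worst case when the singular values of all three blocks are prescribed.

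This paper has three aims:

(i) to replace the upper bounds in (1) by attainable bounds in which each angle has its own gap;

(ii) to find the worst triangular factor with prescribed $a_j,f_j,g_j$, when $F$ is not too large;

(iii) to prove lower bounds, with the best constant, that match the upper bounds regardless of the conditioning of $R_k$.

The bounds are proved in §2. In §3 we apply them to Stewart's algorithm and give the extremal examples. In §4 we compare them with earlier bounds, and §5 concludes.

Throughout, $\|\cdot\|$ is the 2-norm, and $s_1(X)\ge s_2(X)\ge\cdots$ are the singular values of $X$, continued by zeros. We write $\Theta=\operatorname{diag}(\theta_j)$ and $\Phi=\operatorname{diag}(\phi_j)$. When $a_1>0$ and $b_1>0$, respectively, we set

$$W=R_k^{-1}F,\qquad Y=(R_kR_k^T+FF^T)^{-1}FG^T,\qquad w_j=s_j(W),\quad y_j=s_j(Y).$$

Monotonicity and interlacing of eigenvalues give

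$$a_j\le b_j,\qquad b_1\le\sigma_k,\qquad \sigma_{k+j}\le g_j.\tag{2}$$

## 2. Subspace Bounds

**Definition.** For real sequences, $(x_j)\prec(x_j')$ means that $\sum_{j\le r}x_j\le\sum_{j\le r}x_j'$ for $r=1,\dots,p$.

For nonnegative nonincreasing sequences this is weak majorization. By Ky Fan's dominance theorem it is then equivalent to the corresponding inequality in every unitarily invariant norm. We use four standard facts [8, Chapter 3], [18].

**(F1)** Summation by parts: if $(x_j)\prec(x'_j)$ and $d_1\ge\dots\ge d_p\ge0$, then $(d_jx_j)\prec(d_jx'_j)$.

**(F2)** The inequalities of Fan and Horn: $(s_j(X+X'))\prec(s_j(X)+s_j(X'))$, and for every $e>0$,
$$(s_j(X_1\cdots X_q)^e)\prec(s_j(X_1)^e\cdots s_j(X_q)^e).$$

**(F3)** Fan's maximum principle: for orthonormal families $\xi_j$ and $\eta_j$, $(\xi_j^TX\eta_j)\prec(s_j(X))$. For symmetric $X$, $\sum_{j\le r}\xi_j^TX\xi_j$ lies between the sum of the $r$ smallest and the sum of the $r$ largest eigenvalues.

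**(F4)** The CS decomposition: let $\psi_1\ge\dots\ge\psi_p$ be the largest angles between a $k$-dimensional subspace $\mathcal S\subset\mathbb R^n$ and the span of the first $k$ coordinate vectors. There are orthonormal families $\xi_j\in\mathbb R^k$ and $\eta_j\in\mathbb R^\ell$ with

$$q_j=\begin{bmatrix}\cos\psi_j\,\xi_j\\ \sin\psi_j\,\eta_j\end{bmatrix}\in\mathcal S,\qquad q_j'=\begin{bmatrix}-\sin\psi_j\,\xi_j\\ \cos\psi_j\,\eta_j\end{bmatrix}\in\mathcal S^\perp .$$

The off-diagonal blocks of the orthogonal projector onto $\mathcal S$ have singular values $\frac12\sin2\psi_j$, in some order. Let $\left[\begin{smallmatrix}Z_1\\Z_2\end{smallmatrix}\right]$ be an orthonormal basis of $\mathcal S^\perp$, with $Z_2$ of order $\ell$. Then $s_j(Z_1)=\sin\psi_j$. If $Z_2$ is nonsingular, then $s_j(Z_2^{-1})=\sec\psi_j$ and $s_j(Z_1Z_2^{-1})=\tan\psi_j$ for $j\le p$.

### 2.1. Subspace Bounds for the URV and SVD

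The first lemma supplies the constant in the lower bounds. Its proof uses the factorization technique familiar for Hadamard multipliers. At $\rho=1$ the constant $1/c=2/\sqrt3$ is the known norm of triangular truncation of $2\times2$ matrices [1].

**LEMMA 2.1.** *Let $M,N$ be symmetric positive semidefinite, with $\|M\|\|N\|\le\rho^2$ and $0\le\rho\le1$. Put $c=\sqrt{1-\rho^2/4}$. Then for every $k\times\ell$ matrix $X$,*
$$(c\,s_j(X-MXN))\prec(s_j(X)).$$

*Proof.* We may assume $M,N\ne0$ and, after rescaling, $\|M\|,\|N\|\le\rho$. Choose $h$ with $\tanh2h=\rho/2$, so that $\cosh2h=1/c$. Put $\alpha=\cosh h$ and $\beta=\sinh h$. Then

$$X-MXN=\begin{bmatrix}\alpha I-\beta M&\ \alpha M-\beta I\end{bmatrix}\begin{bmatrix}X&0\\0&X\end{bmatrix}\begin{bmatrix}\alpha I-\beta N\\ \beta I-\alpha N\end{bmatrix}.$$

In the semidefinite order,
$$(\alpha I-\beta M)^2+(\alpha M-\beta I)^2=c^{-1}(I+M^2-\rho M)\le c^{-1}I,$$
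and likewise for $N$. Hence $c\|X-MXN\|\le\|X\|$.

The map $X\mapsto X-MXN$ is self-adjoint for the trace inner product, so by duality the same bound holds in the trace norm $\|\cdot\|_*$. Given $r$, write $X=X'+X''$, where $X''$ is obtained by capping the singular values of $X$ at $s_r(X)$. Then
$$c\sum_{j\le r}s_j(X-MXN)\le\|X'\|_*+r\|X''\|=\sum_{j\le r}s_j(X).\qquad\square$$

The next lemma will be applied to $R^TR$ and $RR^T$. Parts (b) and (c) follow the argument of Davis and Kahan [5], with (F3) in place of a uniform gap. Similar uses of majorization occur for Lyapunov equations [10] and for subspace iteration [9].

**LEMMA 2.2.** *Let $K=\left[\begin{smallmatrix}K_{11}&K_{12}\\K_{12}^T&K_{22}\end{smallmatrix}\right]$ be positive semidefinite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Let $K_{11}$ have eigenvalues $\kappa_1\le\dots\le\kappa_k$, and let $K_{22}$ have eigenvalues $\gamma_1\ge\dots\ge\gamma_\ell$. Let $\psi_j$ be the angles in (F4) for the invariant subspace $\mathcal S$ belonging to $\lambda_1,\dots,\lambda_k$.*

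*(a) Suppose $\kappa_1>\lambda_{k+1}$. Put $X=K_{11}^{-1}K_{12}$ and $c=\sqrt{1-\lambda_{k+1}/(4\kappa_1)}$. Then $\psi_1<\pi/2$,*
$$(c\,s_j(X))\prec(\tan\psi_j)\prec\Big(\frac{s_j(X)}{1-\lambda_{k+j}/\kappa_j}\Big),$$
*and $\tan\psi_j\ge c\,s_{2j-1}(X)$ for each $j\le p$.*

*(b) If $\lambda_k>\gamma_1$, then $\psi_1<\pi/2$ and $(\tan\psi_j)\prec\big(s_j(K_{12})/(\lambda_{k+1-j}-\gamma_j)\big)$.*

*(c) If $\kappa_1>\gamma_1$, then $\psi_1<\pi/4$ and $(\tan2\psi_j)\prec\big(2s_j(K_{12})/(\kappa_j-\gamma_j)\big)$.*

*Proof.* Interlacing gives $\lambda_k\ge\kappa_1$ and $\lambda_{k+1}\le\gamma_1$. Thus $\lambda_k>\lambda_{k+1}$ in all three cases.

For (a), let $\left[\begin{smallmatrix}Z_1\\Z_2\end{smallmatrix}\right]$ hold orthonormal eigenvectors for $\Lambda=\operatorname{diag}(\lambda_{k+1},\dots,\lambda_n)$. If $Z_2$ were singular, $\mathcal S^\perp$ would contain a nonzero vector supported on the first $k$ coordinates. Its Rayleigh quotient would be at least $\kappa_1$ and at most $\lambda_{k+1}$, which is impossible. So $Z_2$ is nonsingular.

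Define $\mathcal L(Z)=Z-K_{11}^{-1}Z\Lambda$. The first block row of the eigenvalue equation is

$$\mathcal L(Z_1)=-XZ_2.\tag{3}$$

Therefore $Z_1Z_2^{-1}=-X+K_{11}^{-1}Z_1\Lambda Z_2^{-1}$. By (F2) and (F4),
$$(\tan\psi_j)\prec\big(s_j(X)+\kappa_j^{-1}\sin\psi_j\,\lambda_{k+j}\sec\psi_j\big),$$
that is, $\big((1-\lambda_{k+j}/\kappa_j)\tan\psi_j\big)\prec(s_j(X))$. The weights $(1-\lambda_{k+j}/\kappa_j)^{-1}$ are positive and nonincreasing, so (F1) gives the upper bound.

For the lower bound, apply (F2) to $X=-\mathcal L(Z_1)Z_2^{-1}$, and then Lemma 2.1 and (F1):
$$(c\,s_j(X))\prec\big(c\,s_j(\mathcal L(Z_1))\sec\psi_j\big)\prec(\sin\psi_j\sec\psi_j).$$

For the bound on a single angle, write $Z_1=Z'+Z''$ with $\operatorname{rank}Z'\le j-1$ and $\|Z''\|=\sin\psi_j$. The vectors $z$ with $Z'z=0$ and $Z'\Lambda z=0$ form a subspace of codimension at most $2j-2$. For such $z$ we have $\mathcal L(Z_1)z=\mathcal L(Z'')z$. Also $\|Z_1z\|\le\sin\psi_j\|z\|$, and so $\|Z_2z\|\ge\cos\psi_j\|z\|$. By (3) and Lemma 2.1,
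$$c\|XZ_2z\|\le\sin\psi_j\|z\|\le\tan\psi_j\|Z_2z\|.$$
Since $Z_2$ is nonsingular, the minimax characterization of $s_{2j-1}(X)$ finishes (a).

For (b) and (c), take the vectors in (F4). We have $q_j^TKq_j'=0$ and $e_j:=q_j^TKq_j-q_j'^TKq_j'>0$. Expanding $(\xi_j,0)$ and $(0,\eta_j)$ in the basis $q_j,q_j'$ gives

$$\begin{aligned}
2\xi_j^TK_{12}\eta_j&=e_j\sin2\psi_j,\\
d_j:=q_j^TKq_j-\eta_j^TK_{22}\eta_j&=e_j\cos^2\psi_j,\\
d_j':=\xi_j^TK_{11}\xi_j-\eta_j^TK_{22}\eta_j&=e_j\cos2\psi_j .
\end{aligned}$$

In case (b), $d_j>0$, so $\psi_j<\pi/2$. Fact (F3), applied to $K$ on $\mathcal S$ and to $K_{22}$, gives $(\lambda_{k+1-j}-\gamma_j)\prec(d_j)$. Since $\tan\psi_j$ is nonincreasing, (F1) and (F3) yield
$$\big((\lambda_{k+1-j}-\gamma_j)\tan\psi_j\big)\prec(d_j\tan\psi_j)=(\xi_j^TK_{12}\eta_j)\prec(s_j(K_{12})).$$
Now apply (F1) with the weights $(\lambda_{k+1-j}-\gamma_j)^{-1}$.

In case (c), $d_j'>0$, so $\psi_j<\pi/4$. The same steps apply, using $(\kappa_j-\gamma_j)\prec(d'_j)$ and $d_j'\tan2\psi_j=2\xi_j^TK_{12}\eta_j$. $\square$

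We can now state the strengthened form of (1).

**THEOREM 2.3 (URV Error Bounds).**

*(a) Suppose $\sigma_{k+1}<a_1$, and put $c=\sqrt{1-\sigma_{k+1}^2/(4a_1^2)}$. Then*
$$(c\,w_j)\prec(\tan\theta_j)\prec\Big(\frac{w_j}{1-\sigma_{k+j}^2/a_j^2}\Big)\prec\Big(\frac{a_jf_j}{a_j^2-\sigma_{k+j}^2}\Big),$$
*and $\tan\theta_j\ge c\,w_{2j-1}$ for each $j\le p$.*

*(b) Suppose $\sigma_{k+1}<b_1$, and put $c'=\sqrt{1-\sigma_{k+1}^2/(4b_1^2)}$. Then*
$$(c'y_j)\prec(\tan\phi_j)\prec\Big(\frac{y_j}{1-\sigma_{k+j}^2/b_j^2}\Big)\prec\Big(\frac{f_jg_j}{b_j^2-\sigma_{k+j}^2}\Big),$$
*and $\tan\phi_j\ge c'y_{2j-1}$ for each $j\le p$.*

*(c) If $g_1<\sigma_k$, then*
$$(\tan\phi_j)\prec\Big(\frac{f_jg_j}{\sigma_{k+1-j}^2-g_j^2}\Big).$$

*Proof.* In each case $\sigma_k>\sigma_{k+1}$ by (2). The outer factors of the decomposition preserve angles. Hence the $\theta_j$ are the angles of Lemma 2.2 for $K=R^TR$, and the $\phi_j$ are those for $K=RR^T$.

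For $K=R^TR$ we have $\kappa_j=a_j^2$ and $X=W$. For $K=RR^T$ we have $\kappa_j=b_j^2$, $\gamma_j=g_j^2$, $K_{12}=FG^T$ and $X=Y$. By (F2),
$$(w_j)\prec(f_j/a_j),\qquad(y_j)\prec(f_jg_j/b_j^2),\qquad(s_j(FG^T))\prec(f_jg_j).$$
The theorem follows from Lemma 2.2(a), (b) and (F1). $\square$

**COROLLARY 2.4.** *If $\rho=\sigma_{k+1}/a_1<1$, then in every unitarily invariant norm*
$$\sqrt{1-\rho^2/4}\;|||R_k^{-1}F|||\ \le\ |||\tan\Theta|||\ \le\ \frac{|||R_k^{-1}F|||}{1-\rho^2}.\tag{4}$$
*If $g_1<a_1$, then (4) also holds with $\rho=g_1/a_1$, and Theorem 2.3(a), (b) hold with every $\sigma_{k+j}$ replaced by $g_j$.*

This follows from Theorem 2.3 and (2). After the replacement, the bounds involve only the computed blocks. They are then no longer attained in general, because $\sigma_{k+j}$ can be smaller than $g_j$. The next theorem gives attained bounds that involve only the blocks.

**THEOREM 2.5 (A Posteriori Bounds for URV).** *In (a) and (b), assume $g_1<a_1$ and put $\rho_j=g_j/a_j$ and $\delta_j=1-\rho_j^2$. Let $(v_j)$ be either of the sequences $(w_j)$ and $(f_j/a_j)$.*

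*(a) If $v_1^2<\delta_1$, then $\theta_1<\pi/4$ and $(\tan2\theta_j)\prec\big(2v_j/(\delta_j-v_j^2)\big)$. In particular, if $f_1^2+g_1^2<a_1^2$, then*
$$(\tan2\theta_j)\prec\Big(\frac{2a_jf_j}{a_j^2-f_j^2-g_j^2}\Big).\tag{5}$$

*(b) If $8v_1^2<\delta_1$, then $(\tan^22\phi_j)\prec\big(4\rho_j^2v_j^2/(\delta_j+v_j^2)^2\big)$. In particular, if $8f_1^2+g_1^2<a_1^2$, then*
$$(\tan^22\phi_j)\prec\bigg(\Big(\frac{2f_jg_j}{a_j^2+f_j^2-g_j^2}\Big)^2\bigg).\tag{6}$$

*(c) If $g_1<b_1$, then $\phi_1<\pi/4$ and $(\tan2\phi_j)\prec\big(2f_jg_j/(b_j^2-g_j^2)\big)$.*

*Proof.* Part (c) follows from Lemma 2.2(c) for $RR^T$, together with (F2) and (F1).

For (a) and (b), assume $v_1^2<\delta_1$. The sequence $(v_j)$ is nonincreasing, $(\delta_j)$ is nondecreasing, and $(w_j)\prec(v_j)$. By (2), Lemma 2.2(a) and part (c), we have $\theta_1<\pi/2$ and $\phi_1<\pi/4$.

*Step 1: two identities.* Let $P$ and $P'$ be the orthogonal projectors onto the dominant $k$-dimensional right and left singular subspaces of $R$. Then $RP=P'R$. Because $R$ is block triangular, the $(2,1)$ block of this equation gives

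$$P'_{21}=GP_{21}R_k^{-1}.\tag{7}$$

By (F4), the complementary right and left singular subspaces are the ranges of $\left[\begin{smallmatrix}-T\\I\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}-Q\\I\end{smallmatrix}\right]$, where $s_j(T)=\tan\theta_j$ and $s_j(Q)=\tan\phi_j$. Since $R$ maps the first into the second, $F-R_kT=-QG$. Thus $T=W+R_k^{-1}QG$, and (F2) gives

$$(\tan\theta_j)\prec(v_j+\rho_j\tan\phi_j).\tag{8}$$

Put $\chi(x)=(1-\sqrt{1-x^2})/x$, with $\chi(0)=0$. This function is increasing, its Maclaurin coefficients are nonnegative, and $\tan\phi_j=\chi(\sin2\phi_j)$. From (7), $\sin2\phi_1\le\rho_1$. Hence
$$\tan\theta_1\le v_1+\rho_1\chi(\rho_1)=v_1+1-\sqrt{\delta_1}<1,$$
and $\theta_1<\pi/4$.

*Step 2: eliminating the $\phi_j$.* All the angles are now below $\pi/4$, so $s_j(2P_{21})=\sin2\theta_j$ and $s_j(2P_{21}')=\sin2\phi_j$. Apply (F2) to (7) with $e=1,2,\dots$ and add the results. For any power series $\Gamma$ with nonnegative coefficients that converges on $[0,1)$, we obtain

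$$(\Gamma(\sin2\phi_j))\prec(\Gamma(\rho_j\sin2\theta_j)).\tag{9}$$

Take $\Gamma=\chi$, multiply by $\rho_j$ using (F1), and substitute in (8). This gives

$$(\omega_j)\prec(v_j),\qquad\text{where }\ \omega_j=\tan\theta_j-\rho_j\chi(\rho_j\sin2\theta_j).\tag{10}$$

Let $\tau_j=\tan2\theta_j$, and define $\zeta_j$ and $u_j\in[0,1)$ by

$$\zeta_j=\sqrt{\delta_j}\,\tau_j=\frac{2u_j}{1-u_j^2}.\tag{11}$$

For $\theta_j>0$, the identity $\tan\theta=(1-\cos2\theta)/\sin2\theta$ gives
$$\omega_j=\frac{\sqrt{1-\rho_j^2\sin^22\theta_j}-\cos2\theta_j}{\sin2\theta_j}=\frac{\sqrt{1+\zeta_j^2}-1}{\tau_j}=\sqrt{\delta_j}\,u_j .$$
The equality $\omega_j=\sqrt{\delta_j}\,u_j$ also holds when $\theta_j=0$.

*Step 3: a convexity principle.* Put $u_j^\sharp=v_j/\sqrt{\delta_j}<1$. Let $h$ be convex, nondecreasing and differentiable on $[0,1)$, and let $\mu_j\ge0$. Convexity gives
$$\mu_jh(u_j^\sharp)-\mu_jh(u_j)\ge D_j\,(v_j-\omega_j),\qquad D_j:=\mu_j\delta_j^{-1/2}h'(u_j).$$
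By (10) and (F1), it follows that

$$(\mu_jh(u_j))\prec(\mu_jh(u_j^\sharp))\quad\text{whenever }(D_j)\text{ is nonincreasing.}\tag{12}$$

The $\omega_j$ need not be ordered. We will verify the condition on $(D_j)$ by expressing it through $\tau_j$ and $\delta_j$, which are ordered.

*Step 4: proof of (a).* Take $h(u)=2u/(1-u^2)$ and $\mu_j=\delta_j^{-1/2}$. Then $h'(u_j)=1+\zeta_j^2+\sqrt{1+\zeta_j^2}$, so
$$D_j=\delta_j^{-1}+\tau_j^2+\sqrt{\delta_j^{-2}+\tau_j^2\delta_j^{-1}} .$$
This is nonincreasing in $j$. Since $\mu_jh(u_j)=\tau_j$ and $\mu_jh(u_j^\sharp)=2v_j/(\delta_j-v_j^2)$, relation (12) is the assertion.

*Step 5: proof of (b).* Let $h_0(u)=4u^2/(1+u^2)^2$ and $\mu_j=\rho_j^2/\delta_j$. With $\Gamma(x)=x^2/(1-x^2)$, relation (9) becomes

$$(\tan^22\phi_j)\prec\Big(\frac{\rho_j^2\tau_j^2}{1+\delta_j\tau_j^2}\Big)=(\mu_jh_0(u_j)).\tag{13}$$

We have
$$h_0'(u)=\frac{8u(1-u^2)}{(1+u^2)^3},\qquad h_0''(u)=\frac{8(1-8u^2+3u^4)}{(1+u^2)^4}.$$
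So $h_0$ is convex on $[0,u_*]$ and concave on $[u_*,1]$, where $u_*^2=(4-\sqrt{13})/3>1/8$. Let $h$ equal $h_0$ on $[0,u_*]$ and continue along the tangent line beyond $u_*$. Then $h$ is convex and nondecreasing, and $h\ge h_0$.

With $\zeta=2u/(1-u^2)$, the quotient $h'(u)/\zeta$ is decreasing in $u$. Indeed, it equals $4(1-u^2)^2/(1+u^2)^3$ up to $u_*$, and a constant divided by $\zeta$ afterwards. Regard $D=(1-\delta)\delta^{-3/2}h'(u)$ as a function of $(\tau,\delta)$ through (11). It is nondecreasing in $\tau$, because $h'$ is nondecreasing. It vanishes for $\tau=0$, and for $\tau>0$ it equals
$$\tau\cdot\frac{1-\delta}{\delta}\cdot\frac{h'(u)}{\zeta},$$
which is nonincreasing in $\delta$. Hence $(D_j)$ is nonincreasing, and (12) applies.

Finally, $(u_j^\sharp)^2\le v_1^2/\delta_1<1/8$. Therefore $\mu_jh(u_j^\sharp)=\mu_jh_0(u_j^\sharp)=4\rho_j^2v_j^2/(\delta_j+v_j^2)^2$. Together with (13) and $h_0\le h$, this proves (b). $\square$

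### 2.2. Subspace Bounds for the ULV and SVD

In a ULV decomposition the middle factor is $L=\left[\begin{smallmatrix}L_k&0\\H&E\end{smallmatrix}\right]$. Define the nullspace angles $\theta_j$ and the range angles $\phi_j$ as before.

**COROLLARY 2.6 (ULV Error Bounds).** *Let $a_j,b_j,f_j,g_j$ be the singular values of $L_k$, $\left[\begin{smallmatrix}L_k\\H\end{smallmatrix}\right]$, $H$ and $E$, ordered as in §1. Put $W=(HL_k^{-1})^T$ and $Y=(L_k^TL_k+H^TH)^{-1}H^TE$. Then Theorem 2.3, Corollary 2.4 and Theorem 2.5 hold under the same hypotheses, with $\theta$ and $\phi$ interchanged and $W$ in place of $R_k^{-1}F$.*

*Proof.* Apply those results to the upper triangular matrix $L^T$. Transposition exchanges the left and right singular subspaces. $\square$

This extends [7, Theorem 2.4] in the same way that Theorem 2.3 extends (1).

## 3. Algorithm and Extremal Examples

### 3.1. Algorithm

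Stewart's deflation algorithm starts from a triangular factor and performs steps $i=n,\dots,k+1$. Step $i$ estimates a right singular vector for the smallest singular value of the leading $i\times i$ block. An orthogonal transformation of the first $i$ columns moves the estimate to the $i$th coordinate vector. An orthogonal transformation of the first $i$ rows then restores triangular form.

Let $\theta^{(i)}<\pi/2$ be the angle between the estimate and an exact singular vector. Theorem 3.1 of [7] bounds the new off-diagonal column by $\|A\|\sin\theta^{(i)}$. Combined with (1), this gives a subspace bound containing the factor $\|A\|/a_1$. Working with $W$ removes that factor.

**THEOREM 3.1.** *If the final factor satisfies $\rho=\sigma_{k+1}/a_1<1$, then*
$$\|\tan\Theta\|_F\le\frac1{1-\rho^2}\Big(\prod_{i=k+1}^n\sec^2\theta^{(i)}-1\Big)^{1/2}.$$

*Proof.* After step $i$, write the leading $i\times i$ block as $\left[\begin{smallmatrix}B&f\\0&*\end{smallmatrix}\right]$. Its smallest singular value $\sigma$ has a right singular vector $(x,\nu)$ with $\nu=\cos\theta^{(i)}$ and $\|x\|=\sin\theta^{(i)}$.

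If $\sigma=0$, then $f=Bz$ with $z=-x/\nu$. If $\sigma>0$, then $\sigma_{\min}(B)\ge\sigma$ and $B^T(Bx+\nu f)=\sigma^2x$. In that case $f=Bz$ with $z=-(I-\sigma^2(B^TB)^{-1})x/\nu$. In both cases $\|z\|\le\tan\theta^{(i)}$.

Later steps replace $B,f$ by $O_1BO_2,\ O_1f$ with $O_1,O_2$ orthogonal. So the final factor satisfies
$$R(1{:}i{-}1,\,i)=R(1{:}i{-}1,\,1{:}i{-}1)\,z_i,\qquad\|z_i\|\le\tan\theta^{(i)}.$$

Put $C_i=R_k^{-1}R(1{:}k,\,1{:}i)$. Then $C_k=I$, $C_n=[I\ W]$ and $C_i=[C_{i-1}\ \ C_{i-1}z_i]$. If $\Pi$ is the orthogonal projector onto the row space of $C_{i-1}$, then
$$\det(C_iC_i^T)=\det(C_{i-1}C_{i-1}^T)\,(1+\|\Pi z_i\|^2)\le\det(C_{i-1}C_{i-1}^T)\sec^2\theta^{(i)}.$$
Hence $1+\|W\|_F^2\le\det(I+WW^T)\le\prod_i\sec^2\theta^{(i)}$. Now use (4). $\square$

For inexact estimates, some dependence on the gap must remain. Take $A^TA=\operatorname{diag}(1+d,1,0)$ with $d>0$, and $k=1$. Let the first estimate be $(2^{-1/2}\sin\epsilon,\,2^{-1/2}\sin\epsilon,\,\cos\epsilon)$, and let the second be exact. At $d=0$, the compression of $A^TA$ to the orthogonal complement of the first estimate has eigenvalues $1$ and $\cos^2\epsilon$, with dominant eigenvector $(1,-1,0)/\sqrt2$. Thus $\theta_1\to\pi/4$ as $d\to0$, however small the error $\epsilon>0$ is.

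### 3.2. Extremal Examples

Let $\mathcal D(\alpha,f,\gamma)$ be the triangular factor whose three blocks are diagonal, with entries $\alpha_j$, $f_j$ and $\gamma_j$. We set $f_j=0$ for $j>p$. After a permutation, this matrix is a direct sum of $p$ blocks of order two and some blocks of order one.

A block $\left[\begin{smallmatrix}\alpha&f\\0&\gamma\end{smallmatrix}\right]$ has singular values $s_+\ge\sqrt{\alpha^2+f^2}$ and $s_-\le\gamma$. Its two Gram matrices give

$$\begin{aligned}
\tan\theta&=\frac{\alpha f}{\alpha^2-s_-^2},&\tan\phi&=\frac{f\gamma}{s_+^2-\gamma^2},\\
\tan2\theta&=\frac{2\alpha f}{\alpha^2-f^2-\gamma^2},&\tan2\phi&=\frac{2f\gamma}{\alpha^2+f^2-\gamma^2},
\end{aligned}\tag{14}$$

whenever the denominators are positive.

**THEOREM 3.2 (The Worst Triangular Factor).** *Prescribe the singular values $a_j,f_j,g_j$ of the three blocks, and let $R^\sharp=\mathcal D(a,f,g)$.*

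*(a) If $f_1^2+g_1^2<a_1^2$, then among all factors with these data, $R^\sharp$ maximizes every unitarily invariant norm of $\tan2\Theta$.*

*(b) If $8f_1^2+g_1^2<a_1^2$, it also maximizes the Schatten $q$-norm of $\tan2\Phi$ for $2\le q\le\infty$.*

*Proof.* In every block of order two, $s_+\ge a_1>g_1\ge s_-$. Thus the dominant singular subspaces of $R^\sharp$ split along the blocks. By (14), its angles give the right sides of (5) and (6). Under the stated hypotheses these sequences are nonincreasing. Apply Theorem 2.5 and Fan's dominance theorem, the latter with the $\ell_{q/2}$ norm in (b). $\square$

Taking $f_j=a_jw_j$ shows in the same way that the $w_j$ forms of Theorem 2.5(a), (b) are attained. The remaining bounds are sharp in the following sense.

**PROPOSITION 3.3.**

*(a) The upper bounds in Theorem 2.3(a) are equalities for some $R$, for any prescribed $a_j,f_j,\sigma_{k+j}$ with $\sigma_{k+1}<a_1$.*

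*(b) The bound in Theorem 2.3(c) is attained for any prescribed $\sigma_1,\dots,\sigma_k,f_j,g_j$ with $f_1^2+g_1^2<\sigma_k^2$. The bound in Theorem 2.5(c) is attained for any prescribed $b_j,f_j,g_j$ with $\max(f_1,g_1)<b_1$.*

*(c) For every $\rho\in(0,1)$, neither constant in (4) can be improved. The lower constant is best possible for each prescribed positive value of $\tan\theta_1$. The same holds for $c'$ in Theorem 2.3(b).*

*(d) For $j\ge2$, the index $2j-1$ in Theorem 2.3 cannot be lowered, even with a smaller positive constant.*

*Proof.* For (a), take $\mathcal D(a,f,\gamma)$ with
$$\gamma_j^2=\sigma_{k+j}^2\Big(1+\frac{f_j^2}{a_j^2-\sigma_{k+j}^2}\Big).$$
The $j$th block then has $s_-=\sigma_{k+j}$ and $s_+\ge a_1$, and (14) gives equality.

For the first part of (b), take $\mathcal D(\alpha,f,g)$ with
$$\alpha_j^2=\sigma_{k+1-j}^2\Big(1-\frac{f_j^2}{\sigma_{k+1-j}^2-g_j^2}\Big)\quad(j\le p),$$
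and $\alpha_j=\sigma_{k+1-j}$ for $j>p$. Then $s_+=\sigma_{k+1-j}$ in the $j$th block. For the second part take $\alpha_j^2=b_j^2-f_j^2$. Again (14) applies.

The upper constant in (4) is attained by (a). For the other claims it suffices to give examples for Lemma 2.2(a), because every positive semidefinite $K$ can be written both as $R^TR$ and as $\tilde R\tilde R^T$ with upper triangular factors.

Fix $t>0$. Choose unit vectors $x,x'\in\mathbb R^2$ with $x^Tx'=\nu:=(4-\rho^2)^{-1/2}$. For $0<\epsilon<1$, put
$$B=xx^T+\epsilon^{-1}(I-xx^T),\qquad N=\rho^2x'x'^T,$$
$$K=\begin{bmatrix}N&0\\0&N\end{bmatrix}+\begin{bmatrix}I\\tI\end{bmatrix}(B-N)\begin{bmatrix}I&tI\end{bmatrix}.$$
This matrix is positive semidefinite, and $K_{11}=B$. It acts as $N$ on the range of $\left[\begin{smallmatrix}-tI\\I\end{smallmatrix}\right]$, and as $B+t^2(B-N)\ge I$ on the range of $\left[\begin{smallmatrix}I\\tI\end{smallmatrix}\right]$. So $\kappa_1=1$, $\lambda_3=\rho^2$ and $\tan\psi_1=\tan\psi_2=t$.

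As $\epsilon\to0$, the matrix $X/t=I-B^{-1}N$ tends to $I-\rho^2\nu\,xx'^T$. The limit has determinant $1-\rho^2\nu^2$ and squared Frobenius norm $2-2\rho^2\nu^2+\rho^4\nu^2$. Its singular values therefore have difference $\rho^2\nu$ and sum $\sqrt{4-\rho^2}$. The larger one is $2/\sqrt{4-\rho^2}=1/c$, which proves (c).

For (d), let $\Lambda_1=\left[\begin{smallmatrix}5&1\\1&5\end{smallmatrix}\right]$ and $\Lambda_0=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$. Obtain $K$ from $\operatorname{diag}(\Lambda_1,\Lambda_0)$ by conjugating with a rotation through a small angle $\epsilon>0$ in the plane of coordinates 1 and 3. Then $\kappa_1>\lambda_3=3$, the angles are $\epsilon$ and $0$, and
$$K_{12}=\pm\epsilon\begin{bmatrix}3&-1\\1&0\end{bmatrix}+O(\epsilon^2)$$
has rank two. A direct sum of $j-1$ copies has $\psi_j=0$ but $s_{2j-2}(X)>0$. $\square$

## 4. Comparison with Earlier Bounds

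**Upper bounds.** The case $r=1$ of Theorem 2.3(a), (c) gives the upper bounds in (1) with tangents in place of sines. That step alone is close to the theorems of Davis and Kahan [5]. The main gain lies in the later partial sums.

For a URV decomposition, Theorem 1 and Proposition 1 of Cai and Zhang [3] give

$$\|\sin\Theta\|_F\le\frac{a_1\|F\|_F}{a_1^2-\sigma_{k+1}^2},\qquad\|\sin\Phi\|_F\le\frac{g_1\|F\|_F}{a_1^2-g_1^2},\tag{15}$$

when the denominators are positive. These follow from Theorem 2.3 on replacing the coefficient of every $f_j$ by that of $f_1$. This replacement can lose a factor that grows with the dimension.

To see this, put $\Delta=a_1-g_1>0$. Suppose that the singular values of each diagonal block are spaced at least $\Delta$ apart, so that $a_j-g_j\ge(2j-1)\Delta$. Corollary 2.4 gives
$$(\tan\theta_j)\prec\Big(\frac{\|F\|}{(2j-1)\Delta}\Big).$$
Since $\sum_j(2j-1)^{-2}\le\pi^2/8$ and $\sum_{j\le r}(2j-1)^{-1}\le1+\frac12\ln r$, we obtain
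$$\|\tan\Theta\|_F\le\frac{\pi}{\sqrt8}\,\frac{\|F\|}{\Delta},\qquad\tan\theta_j\le\frac{1+\frac12\ln j}{j}\,\frac{\|F\|}{\Delta}.$$
If the $f_j$ are all equal, the a posteriori form of the first bound in (15), with $g_1$ for $\sigma_{k+1}$, is at least $\sqrt p\,\|F\|/(2\Delta)$. Our Frobenius bound does not depend on the dimension.

**Lower bounds.** Let $\rho=\sigma_{k+1}/a_1<1$. The ratio of the upper to the lower bound for $\sin\theta_1$ in (1) is at least $(\|A\|/a_1)/(1-\rho^2)$. In (4) the ratio is
$$\frac1{(1-\rho^2)\sqrt{1-\rho^2/4}}$$
in every unitarily invariant norm. For $\rho=0.1$ and $\|A\|/a_1=100$, values close to those of a test matrix in [7], the first ratio exceeds $100$ and the second is below $1.012$.

Measuring $F$ through $R_k^{-1}F$ is in the spirit of relative perturbation theory [11]. What (4) adds is a two-sided estimate with optimal constants. Theorem 2.3(b) also supplies a lower bound for the URV range angles, which (1) lacks. The lower bound in (1) does not require $\rho<1$, and we do not claim that (4) implies it.

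## 5. Conclusion

Under the gap conditions of Fierro and Bunch, the errors in the URV and ULV subspaces obey majorization bounds with a separate gap for each angle. When $\sigma_{k+1}<\sigma_{\min}(R_k)$, the matrix $R_k^{-1}F$ determines the URV nullspace error up to sharp constants that depend only on the ratio of these two numbers. When $\|F\|^2+\|G\|^2<\sigma_{\min}^2(R_k)$, the worst factor with prescribed block singular values, for every unitarily invariant norm of $\tan2\Theta$, couples the $j$th smallest singular value of $R_k$ to the $j$th largest singular values of $F$ and $G$.

Two extremal problems for the data $a_j,f_j,g_j$ are not settled here. One concerns the nullspace angles when $f_1^2+g_1^2\ge a_1^2$. The other concerns the range angles outside the norms and the condition of Theorem 3.2(b). In both cases Theorem 2.3 and Corollary 2.4 still give bounds whenever $g_1<a_1$.
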